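# How Accurate Must Plan-Time Statistics Be? Tight Bounds for Mixing Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for decentralized POMDPs summarize the past joint policy by a plan-time statistic, which they update at every stage. If the updates are slightly wrong, the usual bound on the loss per stage grows with the horizon. This paper determines the worst-case effect of such errors for mixing models, a class that includes all models with positive transition probabilities. For each communication delay $k$ we give an explicit distance $d_k$. At every horizon, the per-stage optimal values of two mixing models differ by $O(d_k)$, with a constant that depends only on the mixing coefficient. Conversely, for every pair of distributions there is a two-agent problem that attains this order in the long run. The distance is total variation under instantaneous communication, and is equivalent to Hellinger distance without communication. A total variation error $\tau$ therefore changes the per-stage value by $\Theta(\min\{(k+1)\tau,\sqrt\tau\})$ in the worst case. A Hellinger bound also holds when mixing is weakened to bounded span, and yields an $\tilde O(\varepsilon^{-2})$ sample bound for planning from a simulator.

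## 1 Introduction

A decentralized partially observable Markov decision process (Dec-POMDP) describes a team whose members share a reward but act on private observations [Bernstein *et al.*, 2002]. Oliehoek [2013] showed that a planner can replace the past joint policy by the distribution it induces over states and joint observation histories. This *plan-time statistic* and the closely related occupancy state [Dibangoye *et al.*, 2016] turn planning into a deterministic control problem.

In practice the statistic is rarely exact, because the model is estimated or because the updates are approximated. Oliehoek [2013] asked whether a distance between statistics can control the difference in value, so that approximate planners come with guarantees. Total variation gives a first answer. With rewards in $[0,1]$ and horizon $h$, an error $\tau$ in every update changes the value per stage by $O(\tau h)$, as in the simulation lemma of Kearns and Singh [2002]. Dibangoye *et al.* [2014] give guarantees of this kind for discounted Dec-POMDPs. Such bounds say nothing once the effective horizon exceeds $1/\tau$.

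For a single agent, forgetting removes the horizon. Under contraction conditions on the filter, Demirci *et al.* [2025] bound the change in average cost linearly in the total variation or Wasserstein distance between two POMDPs. That approach does not carry over to teams. The plan-time statistic contains the entire history, so it never forgets an error. Agents whose views have diverged may also stay miscoordinated indefinitely, even if the state mixes in one step.

This paper identifies the distance that controls the value of a team. We consider $k$-step delayed communication, where $k=0$ is the centralized case and $k=\infty$ is the ordinary Dec-POMDP.

- **Hellinger errors.** Suppose that the optimal value varies by at most $H$ over initial distributions. Then a Hellinger error $\eta$ in every update costs a suitable planner $O(\sqrt H\,\eta+H/h)$ per stage. The errors may depend on the history (Theorem 1).
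- **The right distance for each delay.** For two mixing models, the per-stage values differ by $O(d_k)$ (Theorem 2). This order is attained in the long run for every pair of distributions, by a two-agent problem constructed from that pair (Theorem 3).
- **Exact planning is unsafe.** There are arbitrarily close mixing models such that, without communication and at long horizons, every optimal policy of one loses a constant per stage in the other (Proposition 1).

The upper bounds do not depend on the numbers of agents, states, actions or observations, except through $H$ or the mixing coefficient.

The key fact is that, under bounded span, the return of an optimal joint policy has variance $O(Hh)$. Variance bounds of this type are familiar for MDPs [Azar *et al.*, 2013; Arlotto *et al.*, 2014; Zurek and Chen, 2024], as is their combination with Hellinger distance [Wang *et al.*, 2025]. In an MDP, however, an optimal policy remains optimal after every history that it reaches. An optimal *joint* policy can be very poor after a particular joint history, since no agent knows that this history has occurred. We show that this shortfall is bounded on average, and that this suffices.

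Section 2 fixes notation. Section 3 treats Hellinger errors, Section 4 adds delayed communication, and Section 5 gives the lower bounds. Sections 6 and 7 discuss open questions and conclude. The longer proofs are in the appendix.

## 2 Background

### 2.1 Dec-POMDPs

**Definition 1** (Dec-POMDP with delay $k$). A model consists of finitely many agents, finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, joint actions and joint observations, a kernel $P(s',o|s,a)$, a reward $R(s,a)\in[0,1]$, and an initial distribution $b_0$. At stage $t=0,\dots,h-1$, agent $i$ knows its own observations $o_{i,1},\dots,o_{i,t}$ and the joint history $\vec o_{t-k}=(o_1,\dots,o_{t-k})$. Here $k\in\{0,1,\dots,\infty\}$.

The usual formulation has $P(s',o|s,a)=T(s'|s,a)O(o|a,s')$. Policies are deterministic unless stated otherwise, which does not affect optimal values. Models that we compare differ only in their kernels. See [Nayyar *et al.*, 2011; Oliehoek, 2013] for the theory of finite delays.

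For distributions on a finite set we write
$$\mathrm{TV}(p,q)=\tfrac12\|p-q\|_1,\qquad \mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2 .$$

### 2.2 Statistics and Value Functions

A joint policy $\pi$ is a sequence of joint decision rules $\delta_t$. Its plan-time statistic $\sigma_t(s,\vec o_t)=\Pr(s_t=s,\vec o_t)$ is updated by
$$\sigma_{t+1}(s',(\vec o_t,o))=\sum_s P(s',o|s,\delta_t(\vec o_t))\,\sigma_t(s,\vec o_t).\tag{2.1}$$

Let $V_\ell(b)$ be the optimal value for horizon $\ell$ and initial distribution $b$. We write $V_h=V_h(b_0)$ and
$$U_\ell=\max_s V_\ell(s)=\max_b V_\ell(b).$$
For a horizon-$h$ policy, let $Q_t(s,\vec o_t)$ be its expected reward from stage $t$ onward, given state $s$ and joint history $\vec o_t$. This is defined for unreachable histories too. The *gap* of the policy is
$$G_t(s,\vec o_t)=U_{h-t}-Q_t(s,\vec o_t).$$

Some assumption is needed to remove the horizon, since a tiny error can otherwise open a path into an absorbing state with reward zero. We use two.

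**Definition 2** (Span). A model has *span at most* $H\ge1$, for a given delay, if $U_\ell-V_\ell(b)\le H$ for all $\ell$ and $b$.

**Definition 3** (Mixing). For $0<\kappa\le1$, a model is *$\kappa$-mixing* if $P(\cdot|s,a)\ge\kappa P(\cdot|\bar s,a)$ for all $s,\bar s,a$.

Conditions of the second kind are standard in filtering [Le Gland and Oudjane, 2004]. Ours holds, for any observation function $O$, if all entries of $T$ are at least $\kappa$. When $\kappa=1$, the next state does not depend on the current one at all.

**Lemma 1.**

*(a) We have $G_t\ge0$, $U_{\ell+\ell'}\le U_\ell+U_{\ell'}$ and $0\le U_{\ell+1}-U_\ell\le1$.*

*(b) If the span is at most $H$, then $V_{\ell+\ell'}(b)\ge V_\ell(b)+U_{\ell'}-H$. The gain $g=\lim_\ell V_\ell(b)/\ell$ exists, is independent of $b$, and satisfies $|V_\ell(b)-\ell g|\le H$.*

*(c) In a $\kappa$-mixing model, every policy satisfies*
$$G_t(\bar s,\vec o_t)\le\big(1+G_t(s,\vec o_t)\big)/\kappa\quad\text{for all }s,\bar s.\tag{2.2}$$
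*For each $\ell$, a single policy earns at least $U_\ell-1/\kappa$ from every state. In particular, the span is at most $1/\kappa$.*

*Proof.* (a) With $\vec o_t$ fixed, the rest of a policy is a delay-$k$ policy for $h-t$ stages. So $Q_t\le U_{h-t}$, which also gives subadditivity. (This is the state-revelation bound used by Koops *et al.* [2024].) The last claim follows because $R\in[0,1]$.

(b) Play optimally for $\ell$ stages, discard all observations, and play optimally for the resulting state distribution. This proves the inequality and shows that $U_\ell-H$ is superadditive. Fekete's lemma gives $\ell g\le U_\ell\le\ell g+H$, and $V_\ell(b)\in[U_\ell-H,U_\ell]$.

(c) For $t<h$, put $u=U_{h-t}-U_{h-t-1}\ge0$ and $a=\delta_t(\vec o_t)$. Then
$$G_t(s,\vec o_t)=u-R(s,a)+\sum_{s',o}P(s',o|s,a)\,G_{t+1}(s',(\vec o_t,o)).$$
Since $G_{t+1}\ge0$, mixing gives $G_t(\bar s,\vec o_t)\le u+(G_t(s,\vec o_t)-u+1)/\kappa$, which implies (2.2). Now apply (2.2) at $t=0$ to a policy and state that attain $U_\ell$. □

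## 3 Errors in Plan-Time Statistics

In this section the delay is arbitrary, and $P$ has span at most $H$ for that delay. Mixing is not assumed.

### 3.1 The Variance of the Return

The gap after a single history can be of order $h$. Nevertheless, the second moment of the total shortfall is controlled by its mean.

**Lemma 2.** *For any policy and initial distribution, the shortfall $Y=U_h-\sum_{t<h}R(s_t,a_t)$ satisfies*
$$\mathbb E Y^2\le 2h\,(H+\mathbb E Y).$$
*In particular, the return of an optimal policy has variance at most $4Hh$.*

*Proof.* The first $t$ stages earn at most $U_t$ in expectation. By Lemma 1(b),
$$\mathbb E G_t\le U_{h-t}+U_t-U_h+\mathbb EY\le H+\mathbb EY.$$
Let $\xi_t=U_{h-t}-U_{h-t-1}-R(s_t,a_t)\le1$ and $Y_t=\sum_{u=t}^{h-1}\xi_u$, so that $Y_0=Y$ and $Y_h=0$. Given the trajectory up to stage $t$, the variable $\xi_t$ is fixed and $Y_t$ has mean $G_t\ge0$. Hence
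$$\mathbb E[Y_t^2-Y_{t+1}^2]=\mathbb E[2\xi_tY_t-\xi_t^2]\le2\,\mathbb E[\xi_tG_t]\le2\,\mathbb EG_t.$$
Summing over $t$ proves the inequality. For an optimal policy, $\mathbb EY\le H$. □

### 3.2 Hellinger Errors

**Definition 4** (Perturbation). Let $0<\eta\le1$. An *$\eta$-perturbation* of $P$ is a process in which the law of $(s_{t+1},o_{t+1})$ may depend on the stage and on all past states, actions and observations, but is always within Hellinger distance $\eta$ of $P(\cdot|s_t,a_t)$.

Put $L=\lfloor\sqrt H/\eta\rfloor$. Over $L$ stages, a perturbation changes the value of a good policy by only $O(H)$, and it cannot make a bad policy look good.

**Lemma 3.** *Fix a horizon $\ell\le L$, an initial state and a policy. Write its value as $U_\ell-D$ under $P$ and as $U_\ell-\tilde D$ under an $\eta$-perturbation. Then*
$$\tfrac12D-\tfrac{11}2H\ \le\ \tilde D\ \le\ \tfrac32D+\tfrac{11}2H.\tag{3.1}$$

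*Proof.* Let $\mu,\tilde\mu$ be the two trajectory laws. Each pair of one-step laws $p,\tilde p$ has $\sum\sqrt{p\tilde p}\ge1-\eta^2/2$. Summing out the stages from last to first gives $\sum\sqrt{\mu\tilde\mu}\ge(1-\eta^2/2)^\ell$, so $\mathrm{Hel}(\mu,\tilde\mu)^2\le\ell\eta^2$. For the shortfall $Y$,
$$\tilde D-D=\sum(\sqrt{\tilde\mu}-\sqrt\mu)^2\,Y+2\sum(\sqrt{\tilde\mu}-\sqrt\mu)\sqrt\mu\,Y.$$
We have $|Y|\le\ell$ and $\ell^2\eta^2\le H$. Cauchy–Schwarz and Lemma 2 now give
$$|\tilde D-D|\le H+2\sqrt{2H(H+D)}\le H+4H+\tfrac12(H+D).\qquad\square$$

### 3.3 Planning with Restarts

An estimate $\hat J(\pi,s)$ of the value of $\pi$ from state $s$ is *$\eta$-accurate* if it arises in one of two ways:

- It is the value under an $\eta$-perturbation, which may be different for each pair $(\pi,s)$.
- It is computed from (2.1), with each updated statistic replaced by an arbitrary distribution within total variation $\eta^2$ of it.

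For $\ell\le L$, both kinds of estimate satisfy (3.1). For the second kind, note that (2.1) does not increase total variation, so the error in value is at most $\sum_{t<\ell}t\eta^2\le H/2$.

The *restart planner* divides the horizon into blocks of length $L$, the last possibly shorter. For each block it computes a distribution $\rho$ over joint policies that maximizes $\min_s\mathbb E_{\pi\sim\rho}\hat J(\pi,s)$. At plan time it draws one policy per block, independently. The agents discard their observations between blocks, so the result is a restricted-length policy in the sense of Oliehoek [2013].

**Theorem 1.** *Let $P$ have span at most $H$. Let the actual process be an $\eta$-perturbation of $P$, possibly $P$ itself, with optimal value $\tilde V_h$. Then for every $h$:*

*(a) $|\tilde V_h-V_h|\le14\sqrt H\,\eta h+7H$.*

*(b) Given $\eta$-accurate estimates, the restart planner earns at least $\tilde V_h-100\sqrt H\,\eta h-50H$ in the actual process, in expectation over its draws.*

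*Proof.* There are $N\le2\eta h/\sqrt H+1$ blocks. Let $\bar U$ be the sum of $U_\ell$ over their lengths. Lemma 1 gives $\bar U-NH\le V_h\le\bar U$.

Conditioned on the trajectory up to the start of a block, the actual process is again an $\eta$-perturbation, and any policy continues as a policy for that block. Since $D\ge0$, (3.1) gives $\tilde V_h\le\bar U+\frac{11}2NH$.

By the minimax theorem and Definition 2, some mixture $\rho^*$ of block policies has $D\le H$ from every state. The inequalities (3.1) are linear, so they hold for mixtures. Hence $\rho^*$ has $\tilde D\le7H$. Independent draws from it show that $\tilde V_h\ge\bar U-7NH$, which proves (a).

The estimated shortfall of $\rho^*$ is likewise at most $7H$ from every state, so the same is true of the planner's mixture. By the left side of (3.1), that mixture has $D\le25H$. By the right side, its actual shortfall is at most $43H$ per block. It therefore loses at most $(43+\frac{11}2)NH$, which proves (b). □

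**Corollary 1.** *Suppose that $R$ and a span bound $H$ are known, and that a simulator samples from $P(\cdot|s,a)$. For $\varepsilon,\beta\in(0,1)$, take $\tilde O(H|\mathcal S||\mathcal O|/\varepsilon^2)$ samples per pair $(s,a)$. With probability at least $1-\beta$, the restart planner for the empirical model has expected loss at most $\varepsilon h+50H$ at every horizon $h$. The hidden logarithms do not involve $h$.*

*Proof.* The empirical distribution $\hat p$ of $n$ samples from a distribution $p$ on $Z$ satisfies $\Pr(\mathrm{KL}(\hat p\|p)>x)\le(n+1)^{|Z|}e^{-nx}$ [Cover and Thomas, 2006, Theorem 11.2.1]. Use $\mathrm{Hel}^2\le\mathrm{KL}$, take a union bound over $(s,a)$, and apply Theorem 1(b) with $\eta=\varepsilon/(100\sqrt H)$. □

The order $\varepsilon^{-2}$ is already needed to choose the better of two coins.

## 4 Delayed Communication

Communication limits how long the agents can remain miscoordinated. The gaps then obey a uniform bound as well as a variance bound. The following distance tests against functions that obey both.

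**Definition 5** (Distance for delay $k$). For distributions $p,q$ on a finite set, let $m=(p+q)/2$ and $\|f\|_m^2=\sum mf^2$. Define
$$d_k(p,q)=\max\Big\{\big|\textstyle\sum(p-q)f\big|\ :\ 0\le f\le k+1,\ \|f\|_m\le1\Big\}.$$
For kernels, $d_k(P,P')=\max_{s,a}d_k\big(P(\cdot|s,a),P'(\cdot|s,a)\big)$.

This is a weighted form of the classical interpolation between the $\ell_1$ and $\ell_2$ norms; see, e.g., [Montgomery-Smith, 1990]. We record four properties.

- By scaling, every $f\ge0$ satisfies
$$\big|\textstyle\sum(p-q)f\big|\le d_k(p,q)\max\{\|f\|_\infty/(k+1),\ \|f\|_m\}.\tag{4.1}$$
- We have $d_0=\mathrm{TV}$ and $\mathrm{Hel}\le d_\infty\le2\,\mathrm{Hel}$. Indeed, by Cauchy–Schwarz, $d_\infty^2$ is the larger of the sums of $(p-q)^2/m$ over $\{p>q\}$ and over $\{p<q\}$, and $2m\le(\sqrt p+\sqrt q)^2\le4m$.
- If $\mathrm{TV}(p,q)=\tau$, then $f\le k+1$ and $|p-q|\le2m$ give
$$d_k(p,q)\le\min\{(k+1)\tau,\sqrt{2\tau}\}.\tag{4.2}$$
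Equality holds for $p=(1,0)$ and $q=(1-\tau,\tau)$.
- Up to a factor $\sqrt2$, $d_k(P,P')$ is the largest distance between the updates (2.1) of one statistic under $P$ and under $P'$. Point masses give one direction. For the other, apply (4.1) at each $(s,\vec o_t)$, bound the maximum by $(1+\|f\|_m^2)^{1/2}$, and use Jensen's inequality.

**Lemma 4.** *Let $P$ be $\kappa$-mixing, let $k<\infty$, and put $\Gamma=2(k+1)/\kappa^2$.*

*(a) An optimal policy has $G_t(s,\vec o_t)\le\Gamma$ for every $s$ and every $\vec o_t$ of positive probability.*

*(b) For every horizon, some policy has $G_0\le1/\kappa$ at all states and $G_t\le\Gamma$ at all states and histories.*

*Proof.* (a) We claim that $\mathbb E[G_t\mid\vec o_t]\le k+1/\kappa$. This is clear if $h-t\le k$. Otherwise, all agents know at stage $t+k$ whether $\vec o_t$ occurred. If it did, they can switch to the policy of Lemma 1(c). Conditionally on $\vec o_t$, they then earn at least $U_{h-t-k}-1/\kappa\ge U_{h-t}-k-1/\kappa$ from stage $t$ onward. No other rewards change, so optimality proves the claim. Some state therefore has gap at most $k+1/\kappa$, and (2.2) bounds all the others by $\Gamma$.

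(b) Mix $P$ with the uniform kernel, giving the latter weight $\epsilon>0$. The result is $\kappa$-mixing and gives every history positive probability. By (a) and (2.2), a policy that is optimal from its best initial state has both properties in that model. There are finitely many policies, so one of them works along a sequence $\epsilon\to0$. The gaps are continuous in $\epsilon$. □

**Theorem 2.** *Let $P$ and $P'$ be $\kappa$-mixing, with optimal values $V_h$ and $V'_h$ under delay $k\in\{0,\dots,\infty\}$. Then for every $h$:*

*(a) $|V_h-V'_h|\le8\kappa^{-2}\,d_k(P,P')\,h$.*

*(b) Suppose that $d_k(P,P')\le\eta$, where $0<\eta\le1$. There is a policy, constructed from $P$ and $\eta$ without knowledge of $P'$, that earns at least $V'_h-36\kappa^{-2}\eta h-7/\kappa$ under $P'$.*

*Proof.* See the appendix. □

## 5 Lower Bounds

We now show that $d_k$ has the right order for every pair of distributions, even when $\kappa=1$. The construction has two layers.

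**The maintenance problem.** A single controller maintains a finite set $\mathcal C$ of components. Their repair costs $c_j>0$ sum to at most 1. The faults $e_1,e_2,\ldots\in\mathcal C\cup\{\bot\}$ are i.i.d., where $\bot$ means no fault.

At stage $t$ the controller knows $e_1,\dots,e_{t-k}$ and repairs a set $W_t$. It pays $\mathbf 1[F_t\ne\emptyset]+\sum_{j\in W_t}c_j$, where the faulty set evolves by
$$F_0=\emptyset,\qquad F_{t+1}=(F_t\setminus W_t)\cup(\{e_{t+1}\}\cap\mathcal C).$$
Let $\Phi_h$ be the optimal expected cost. Repairing a component with fault rate $\lambda$ every $\ell$ stages costs about $c/\ell+\lambda\ell$ per stage. The minimum has order $\sqrt{c\lambda}$, as in the checkpointing rule of Young [1974].

**The token model.** The maintenance problem is not mixing, because its state remembers faults. We move this memory into a disagreement between two agents that neither can see alone. Fix an integer $M$, and identify $\mathcal C\cup\{\bot\}$ with a cyclic group.

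- A state is a tuple $(F,x,y,e,w)$, with tokens $x,y\in\{1,\dots,M\}^{\mathcal C}$ and a mask $w$ in the group. Initially $F=\emptyset$, and $x=y$ is fixed.
- Agent 1 observes $(x,w)$. Agent 2 observes $(y,w+e)$.
- Agent 1 chooses a set $W\subseteq\mathcal C$ and reports tokens $\bar x$. Agent 2 reports tokens $\bar y$.
- The cost is $\mathbf 1[F\neq\emptyset]+\sum_{j\in W}c_j+\mathbf 1[\bar x\ne x]$, and the reward is $1-\text{cost}/3$.
- The next state has a fresh fault $e'$, independent uniform $x'$ and $w'$, and
$$F'=(\{j:\bar x_j\ne\bar y_j\}\setminus W)\cup(\{e'\}\cap\mathcal C).$$
We set $y'_j=x'_j$ for $j\notin F'$. For $j\in F'$, $y'_j$ is an independent uniform *spare* token.

The transition depends only on the joint action, so the model is 1-mixing. As in the electronic mail game [Rubinstein, 1989], a rare failure matters because no agent can rule it out.

**Lemma 5.** *For $k\ge1$, the optimal cost of the token model lies between $\Phi_h-h^2|\mathcal C|/M$ and $\Phi_h$.*

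*Proof.* See the appendix. □

Call a family of models *driven by* a finite set $Z$ if its kernels have the form
$$P_p(\cdot|s,a)=\sum_{z\in Z}p(z)K(\cdot|a,z),$$
with $K$ and the reward fixed. These models are 1-mixing. Write $g(p)$ for the gain of $P_p$.

**Theorem 3.** *For every $k\in\{0,\dots,\infty\}$ and all distributions $p,q$ on a finite set $Z$, there is a two-agent family driven by $Z$ such that, under delay $k$,*
$$|g(p)-g(q)|\ge d_k(p,q)/2000.$$

*Proof.* See the appendix. □

Together with Theorem 2, this gives our main conclusion.

**Corollary 2.** *For every delay $k$ and all $p,q$,*
$$\frac{d_k(p,q)}{2000}\ \le\ \sup|g(p)-g(q)|\ \le\ 8\,d_k(p,q),$$
*where the supremum is over all families driven by $Z$. Moreover, consider pairs of $\kappa$-mixing models whose kernels are within total variation $\tau\le1$. The supremum of their difference in gain is $\Theta(\min\{(k+1)\tau,\sqrt\tau\})$, with constants that depend only on $\kappa$.*

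*Proof.* By Jensen's inequality, averaging a test function over $K(\cdot|a,z)$ preserves the constraints of Definition 5. So $d_k(P_p,P_q)\le d_k(p,q)$ for every $k$, including $k=0$. The claims now follow from Theorems 2(a) and 3, together with (4.2) and its equality case. □

The token model also shows that the linear dependence on $\eta$ in Theorem 1(b) is unavoidable, and that solving the approximate model exactly can be far worse than restarting.

**Proposition 1.** *Let $k=\infty$ and $\tau=\nu^{-2}$ for an integer $\nu\ge16$. There are two 1-mixing two-agent models $P_0,P_\tau$, within total variation $\tau$ and Hellinger distance $\sqrt{2\tau}$, such that for all large $h$:*

*(a) Every optimal policy for $P_0$ loses at least $h/7$ under $P_\tau$.*

*(b) Every policy, and every mixture of policies, loses at least $\sqrt\tau\,h/100$ under one of the two models.*

*Proof.* See the appendix. □

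## 6 Future Work

Our results concern accuracy, and they do not make planning computationally cheap. The restart planner still has to solve a problem of horizon about $\sqrt H/\eta$. It would be useful to combine it with heuristic search.

Two mathematical questions remain. We have not determined the best dependence on $\kappa$ in Theorem 2. Also, the models in Proposition 1 contain zero probabilities and grow as $\tau\to0$. We do not know whether restarts are needed near a fixed model in which all transition and observation probabilities are positive.

## 7 Conclusions

For mixing Dec-POMDPs with delay $k$, the distance $d_k$ describes the worst-case effect of errors in the update of the plan-time statistic, up to factors that depend only on the mixing coefficient. As communication slows, this distance moves from total variation to Hellinger distance, so a team can be much more sensitive to rare events than a single agent. Under bounded span, restarts achieve the Hellinger rate. Since sampling controls Hellinger distance, $\tilde O(\varepsilon^{-2})$ simulator calls per state and action still suffice, with a constant that depends on the span and the size of the model.

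## A Appendix

### Proof of Theorem 2(a)

Let $\eta=d_k(P,P')$. The kernel $P_\lambda=(1-\lambda)P+\lambda P'$ is $\kappa$-mixing for $\lambda\in[0,1]$. Its optimal value $v(\lambda)$ is the maximum of finitely many polynomials, one per policy. So $v$ is continuous and piecewise polynomial. At all but finitely many $\lambda\in(0,1)$, its derivative is that of the value of a policy $\pi$ that is optimal for $P_\lambda$.

Fix such a $\lambda$, and take all expectations and gaps under $P_\lambda$ and $\pi$. The product rule and $\sum(P'-P)=0$ give
$$v'(\lambda)=-\sum_{t<h}\mathbb E\sum_{s',o}(P'-P)(s',o|s_t,a_t)\,G_{t+1}(s',(\vec o_t,o)).\tag{A.1}$$

Fix a trajectory of positive probability up to stage $t$, and let $m$ be the average of $P(\cdot|s_t,a_t)$ and $P'(\cdot|s_t,a_t)$. On the support of $m$, let $f$ be $G_{t+1}$ minus its conditional mean, and let $f_+,f_-$ be its positive and negative parts. Let $\zeta_t$ be the conditional variance of $G_{t+1}$.

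With $\alpha=\min\{\lambda,1-\lambda\}$ we have $P_\lambda(\cdot|s_t,a_t)\ge2\alpha m$. Therefore
$$\|f_+\|_m+\|f_-\|_m\le\sqrt2\,\|f\|_m\le\sqrt{\zeta_t/\alpha}.$$
Every point in the support of $m$ has positive probability under $P_\lambda$. For finite $k$, Lemma 4(a) thus gives $\|f_+\|_\infty+\|f_-\|_\infty\le\Gamma$. Applying (4.1) to $f_+$ and $f_-$ bounds the absolute value of the inner sum in (A.1) by
$$\eta\big(2\kappa^{-2}+\sqrt{\zeta_t/\alpha}\big).$$
For $k=\infty$ the same bound holds even without its first term.

The sequence $\sum_{u<t}R(s_u,a_u)+Q_t$ is a martingale that ends at the return, and its increments have conditional variances $\zeta_t$. Lemmas 1(c) and 2 give $\sum_t\mathbb E\zeta_t\le4h/\kappa$. By Cauchy–Schwarz, $\sum_t\mathbb E\sqrt{\zeta_t}\le2h/\sqrt\kappa$. Hence
$$|v'(\lambda)|\le\eta h\big(2\kappa^{-2}+2/\sqrt{\kappa\alpha}\big).$$
Finally, $\int_0^1\alpha^{-1/2}\,d\lambda=2\sqrt2$ and $2+4\sqrt2<8$. □

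### Proof of Theorem 2(b)

**Splitting the error.** We first show that if $d_k(p,q)\le\eta$, then some distribution $p^\circ$ satisfies
$$\mathrm{Hel}(p,p^\circ)\le\eta,\qquad\mathrm{TV}(p^\circ,q)\le\eta/(k+1).\tag{A.2}$$
For $k=\infty$ take $p^\circ=q$. Otherwise, work on the support of $m$ and put
$$f=\min\{k+1,\ (q-p)_+/(\eta m)\},\qquad A=\textstyle\sum(q-p)f/\eta.$$
Then $\|f\|_m^2\le A$, so (4.1) gives $A\le\max\{1,\sqrt A\}$. Thus $A\le1$. Let $Z_0=\{|q-p|\le(k+1)\eta m\}$. Splitting the sum that defines $A$, and repeating the argument with $p$ and $q$ exchanged, gives for both signs
$$\sum_{Z_0}(q-p)_\pm^2/m\le\eta^2,\qquad\sum_{Z_0^c}(q-p)_\pm\le\eta/(k+1).$$

Restrict $(q-p)_+$ and $(q-p)_-$ to $Z_0$, and scale down the heavier one so that their masses agree. Call the results $u_+,u_-$, and set $p^\circ=p+u_+-u_-$. The common mass is at least $\mathrm{TV}(p,q)-\eta/(k+1)$, which gives the second part of (A.2). Also, $p^\circ$ lies coordinatewise between $p$ and $q$, and equals $p$ outside $Z_0$. Hence
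$$\mathrm{Hel}(p,p^\circ)^2\le\sum_{Z_0}(p-q)^2/(2m)\le\eta^2.$$

**The policy.** Let $H=1/\kappa$, and use the blocks of Section 3.3. In each block play the policy of Lemma 4(b) for $P$, or that of Lemma 1(c) if $k=\infty$. Applying (A.2) to each row of $P$ and $P'$ gives a kernel $P^\circ$ that is an $\eta$-perturbation of $P$. By Lemma 3, a block of length $\ell$ earns at least $U_\ell-7H$ under $P^\circ$, from every state.

For finite $k$, apply Lemma 3 also to the continuation after each $(s,\vec o_t)$. At each stage, the continuation values $Q^\circ_t$ under $P^\circ$ then lie in an interval of length
$$\tfrac32\Gamma+11H\le14(k+1)H^2.$$
By telescoping, the block values under $P'$ and $P^\circ$ differ by $\sum_t\mathbb E_{P'}\sum_{s',o}(P'-P^\circ)Q^\circ_{t+1}$. By (A.2), this is at most $14H^2\eta\ell$ in absolute value. For $k=\infty$ the difference is zero.

Summing over the $N\le2\eta h/\sqrt H+1$ blocks, the policy earns under $P'$ at least
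$$V_h-7HN-14H^2\eta h\ \ge\ V_h-28H^2\eta h-7H.$$
Part (a) completes the proof. □

### Proof of Lemma 5

For the upper bound, both agents report their true tokens, and agent 1 follows an optimal controller. It can recover $e_1,\dots,e_{t-k}$ from the shared observations. The faulty set is then always contained in that of the maintenance problem.

For the lower bound, fix a joint policy. Let $\omega$ collect all tokens $x_t$, masks $w_t$ and spare tokens. It is independent of the faults. By induction, the joint observations up to stage $u$ are determined by $\omega$ and $e_1,\dots,e_u$. Agent 1's own observations are determined by $\omega$. So its action at stage $t$ is a function of $\omega$ and $e_1,\dots,e_{t-k}$.

A randomized controller can therefore simulate agent 1. It repairs $W_t$ if $\bar x_t=x_t$, and all of $\mathcal C$ otherwise. Since $\sum_jc_j\le1$, its repair cost never exceeds the team's cost for repairs and false reports.

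Say that a *lucky guess* occurs at $(t,j)$ if $j\in F_t$ in the token model and $\bar y_{t,j}=x_{t,j}$. If $j\in F_t$, then $x_{t,j}$ is uniform given what agent 2 knows at stage $t$, because $k\ge1$. So each lucky guess has probability at most $1/M$.

Without a lucky guess, a component leaves the team's faulty set only if it is repaired or agent 1 reports falsely. In either case the controller repairs it. By induction, the controller's faulty set stays inside the team's. Some lucky guess occurs with probability at most $h|\mathcal C|/M$, and the controller then pays at most $h$ more than the team. □

### Proof of Theorem 3

Let $f$ attain $d=d_k(p,q)$, and assume $d>0$. If $k=0$, let the state be $z$ and the reward be $f(z)\in[0,1]$. The gains then differ by $d$.

Now let $k\ge1$. After possibly exchanging $p$ and $q$, we may assume that $d=\sum(q-p)f$ and that $f$ vanishes wherever $q\le p$. Note that $\sum qf^2\le2$ and $\sum qf\le\sqrt2$.

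**Parameters.** Let $\mathcal C=\{z:f(z)>0\}$. For $z\in\mathcal C$ put
$$n_z=\lceil f(z)\rceil\le k+1,\quad\theta_z=\frac{f(z)}{256\,n_z},\quad\lambda_z=\theta_zq(z),\quad L_z=8n_z,\quad c_z=\lambda_zL_z^2.$$
An outcome $z\in\mathcal C$ causes the fault $e=z$ with probability $\theta_z$. In all other cases $e=\bot$. The token model is then a family driven by $Z$, and
$$\sum_zc_z\le\tfrac14\sum qf(f+1)\le1,\qquad\sum_z\lambda_zL_z=\tfrac1{32}\sum qf\le\tfrac1{16}.$$

**An optimal controller for $q$.** Fix a deterministic optimal controller $\pi$ for the maintenance problem under $q$. Repairing $z$ every $L_z$ stages costs at most $c_zh/L_z=\lambda_zL_zh$, and keeps $\Pr(z\in F_t)\le\lambda_zL_z$. Comparing $\pi$ with the controller that does this for all $z$ gives
$$\sum_{t<h}\Pr(F_t\ne\emptyset)\le\Phi_h(q)\le2h\sum_z\lambda_zL_z\le h/8.\tag{A.3}$$

Let $N_z$ be the expected number of times that $\pi$ repairs $z$. Replace only these repairs by the periodic schedule. The controller's information is exogenous, so its other repairs are unaffected. Optimality gives $c_zN_z\le2\lambda_zL_zh$, that is,
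$$N_z\le h/(4n_z).\tag{A.4}$$

**Running it under $p$.** Under $q$, mark each fault $z$ as a *phantom*, independently with probability $1-p(z)/q(z)$. Deleting the phantoms produces the fault process under $p$. A controller under $p$ can sample the phantoms as its information arrives, and then run $\pi$. It pays the same repair costs as under $q$ and never has a larger faulty set. It saves 1 at each stage where the only unrepaired fault is a phantom.

Let $n^*=\max_zn_z$. For $t\ge n^*$, $z\in\mathcal C$ and $0\le j<n_z$, consider the event that

1. $e_{t-j}=z$, and this fault is a phantom;
2. $z$ is not repaired at stages $t-j,\dots,t-1$;
3. every fault at another stage $u\le t$ is repaired at one of the stages $u,\dots,t-1$.

For fixed $t$ these events are disjoint, and each gives a saving. The repairs before stage $t$ depend only on $e_1,\dots,e_{t-1-k}$, and $j\le k$. So conditions 2 and 3 are jointly independent of condition 1. Condition 3 holds whenever $F_t=\emptyset$ in the process under $q$. The event thus has probability at least
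$$\theta_z\,(q(z)-p(z))\,\big[1-\Pr(\text{condition 2 fails})-\Pr(F_t\ne\emptyset)\big].$$

By (A.3) and (A.4), the sum of the bracket over $n^*\le t<h$ is at least $h-n^*-jN_z-h/8\ge5h/8-n^*$. Since $\sum_zn_z\theta_z(q(z)-p(z))=d/256$, we obtain
$$\Phi_h(q)-\Phi_h(p)\ge\frac d{256}\Big(\frac{5h}8-n^*\Big).\tag{A.5}$$

**Passing to the gain.** Choose a horizon $\ell$, and set $M=\ell^2|\mathcal C|$. By Lemma 5, the horizon-$\ell$ value under $p$ exceeds that under $q$ by at least $(\Phi_\ell(q)-\Phi_\ell(p)-1)/3$. Both token models have span at most 1, whatever $M$ is. Lemma 1(b) and (A.5) give
$$g(p)-g(q)\ge\frac{5d}{6144}-\frac1\ell\Big(\frac{dn^*}{768}+\frac73\Big).$$
This exceeds $d/2000$ once $\ell$ is large enough. □

### Proof of Proposition 1

Take the token model with one component, repair cost 1 and $M=\nu^4$. The fault probability is 0 in $P_0$ and $\tau$ in $P_\tau$. The optimal cost is 0 under $P_0$. Under $P_\tau$ it is at most $2h/\nu$, as repairing every $\nu$ stages shows.

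Say that agent 1 *intervenes* when it repairs or reports falsely, and let $\gamma h$ be the expected number of stages at which it does so. Its observations are i.i.d. uniform and independent of the faults, so $\gamma$ is the same in both models. The cost under $P_0$ is at least $\gamma h$.

Under $P_\tau$, the component is faulty at stage $t\ge\ell$ if the last $\ell$ stages contain a fault, no intervention and no lucky guess. The cost is therefore at least
$$(h-\ell-\ell\gamma h)\big(1-(1-\tau)^\ell\big)-h\ell/M.\tag{A.6}$$
Both bounds are linear in $\gamma$, so they also hold for mixtures.

(a) An optimal policy for $P_0$ has $\gamma=0$. With $\ell=\nu^2$, (A.6) is at least $0.6h$ for large $h$. The loss in reward is at least $(0.6-1/8)h/3>h/7$.

(b) If $\gamma>1/(32\nu)$, the loss in reward under $P_0$ is at least $h/(96\nu)$. Otherwise take $\ell=8\nu$. Then $\ell\gamma\le1/4$ and $1-(1-\tau)^\ell\ge\ell\tau-(\ell\tau)^2/2\ge6/\nu$. So (A.6) is at least $4h/\nu$ for large $h$, and the loss in reward under $P_\tau$ is at least $2h/(3\nu)$. □
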